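# Exact Condition for Termination of SMO Algorithm under General Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential minimal optimization (SMO) algorithm stops on the dual problem of a standard support vector machine (SVM) however its violating pairs are chosen. In this paper, we determine all systems of equality constraints for which this guarantee holds. It holds if and only if, after constant and proportional variables are eliminated, the system can be written with no variable in two equations. For integer data, the worst-case number of iterations is at most linear in the initial error for these systems, exponential for all other systems that can be scaled to totally unimodular ones, and infinite for the rest. Both exponential and infinite executions occur for three-class SVMs with five samples. We also prove that Platt's two-loop heuristic restores a linear bound for every system.

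**Index Terms**—Support vector machines (SVMs), sequential minimal optimization (SMO) algorithm, linear constraints, termination, total unimodularity

## I. INTRODUCTION

Support vector machines (SVMs) are commonly trained by sequential minimal optimization (SMO) algorithm [1], [2], which repeatedly solves a quadratic programming (QP) problem over a minimal set of variables. The standard dual problem has one equality constraint, so the minimal sets are pairs. Multi-class SVMs with bias terms [3], semiparametric SVMs [4] and SVMs with privileged information lead to several equality constraints. The role of pairs is then played by feasible directions of minimal support, as in [5].

A basic theorem, stated by Keerthi and Gilbert [6] and completely proved by Takahashi and Nishi [7], says that SMO algorithm stops on the standard problem whichever τ-violating pair is taken at each iteration. Any selection heuristic can therefore be used safely. Guarantees for more general methods restrict the selection [8], [9] or relax the stopping condition near the bounds [10], [11]. Some restriction is needed even for linear objectives. The Ford–Fulkerson method can run forever on irrational data [12], [13], and augmentation along directions of minimal support can zigzag [14], although steepest-descent augmentation is finite [15]. These results give sufficient conditions and individual counterexamples. To our knowledge, the constraints under which free selection is safe have not been characterized, even for linear programs.

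The aim of this paper is to give this characterization and to determine what happens outside it. The answer is summarized in Table I, where Δ is the initial error in the objective function. We first define the problem and three types of constraint matrices. We then prove the classification. Next we show that both kinds of failure arise in actual SVMs started from zero. Finally we prove that the two-loop heuristic of [1] is safe under all linear constraints, whereas second-order selection is not.

**TABLE I.** Worst-case number of iterations (Theorems 1 and 2).

| Type | Constraint matrix | Real data | Integer data |
|---|---|---|---|
| I | reduces to disjoint equations | finite | $O(\Delta)$ |
| II | any other scaled totally unimodular system | infinite | $2^{\Theta(\Delta)}$ |
| III | all the rest | infinite | infinite |

## II. GENERAL DUAL PROBLEM AND ITS OPTIMALITY CONDITION

Let $Q\in\mathbb R^{l\times l}$ be positive semi-definite, $A\in\mathbb R^{m\times l}$ and $C>0$.

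*Problem 1:* Minimize
$$W(\alpha)=\tfrac12\alpha^TQ\alpha+p^T\alpha$$
subject to $A\alpha=b$ and $0\le\alpha_i\le C$ for $i=1,\dots,l$.

Let $L=\ker A$. A nonzero vector of $L$ is *elementary* if its support is minimal under inclusion. These supports are exactly the minimal working sets on which the equality constraints permit a move. An elementary vector is determined by its support up to a factor. Hence the set $G$ of elementary vectors with $\|g\|_1=2$ is finite.

*Fact 1 (Rockafellar [16]):* Every $x\in L$ is a sum $\sum_j\theta_jg_j$ with $\theta_j>0$ and $g_j\in G$, where every nonzero entry of $g_j$ has the same sign as the corresponding entry of $x$. In particular, $\|x\|_1=2\sum_j\theta_j$.

Fix $\tau>0$. A direction $g\in G$ is *τ-violating* at a feasible point $\alpha$ if $\alpha+tg$ is feasible for small $t>0$ and
$$\nabla W(\alpha)^Tg<-\tau .$$
An arbitrary elementary vector $h$ is called τ-violating if $2h/\|h\|_1$ is. A feasible point with no τ-violating direction is *τ-optimal*. By Fact 1 and convexity, its objective value is within $\tau lC/2$ of the minimum.

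*Remark 1:* For the standard SVM, $A=y^T$ with $y_i=\pm1$, and $G$ consists of the vectors $y_ie_i-y_je_j$ with $i\neq j$. Such a vector is τ-violating exactly when $(i,j)$ is a τ-violating pair in the sense of [7].

An index $i$ is *null* if $x_i=0$ for all $x\in L$. Two non-null indices $i,j$ are *tied* if there is a constant $\lambda$ such that $x_i=\lambda x_j$ for all $x\in L$. Let $R$ contain one representative of each class of tied indices, and let $L_R=\{x_R\mid x\in L\}$. The map $x\mapsto x_R$ is injective on $L$.

A matrix is totally unimodular if all its square subdeterminants are $0$ or $\pm1$. We call $A$ *regular* if $L=D\ker B$ for a positive diagonal $D$ and a totally unimodular $B$. In this case, by Cramer's rule, every elementary vector is a multiple of $Ds$ for some $s\in\{0,\pm1\}^l$.

*Definition 1:* The matrix $A$ is of *type I* if $L_R$ is the solution set of a possibly empty system of linear equations in which no variable occurs in two equations. It is of *type II* if it is regular and not of type I. Otherwise it is of *type III*.

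Let $J$ and $Z$ be disjoint index sets. If $x\mapsto x_J$ is injective on $\{x\in L\mid x_Z=0\}$, its image is called a *minor* of $L$. Two kinds of minors will matter.

- A *U-minor* is a two-dimensional subspace of $\mathbb R^4$ on which any two coordinates are linearly independent.
- A *K-minor* is, up to a permutation and nonzero scale factors of the coordinates, the space
$$\{(\xi_1,\ \xi_2,\ \xi_3,\ \xi_1+\xi_3,\ \xi_2+\xi_3)\mid \xi\in\mathbb R^3\}.\tag{1}$$

In matroid terms these are $U_{2,4}$ and the cycle matroid of $K_4/e$, the triangle with two doubled sides.

*Fact 2 (Tutte; Brylawski and Lucas):* $A$ is regular if and only if $L$ has no U-minor. If $A$ is regular and rational, $D$ can be taken integer.

This combines three theorems found in [17, Sections 6.5 and 6.6]. A matroid is binary if and only if it has no $U_{2,4}$ minor. A real-representable matroid has a totally unimodular representation if and only if it is binary. A representation of a binary matroid over a given field is unique up to row operations and column scaling.

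## III. TERMINATION OF SMO ALGORITHM

We consider the following algorithm in exact arithmetic.

*Algorithm 1 (SMO algorithm):* Given a feasible point $\alpha(0)$, set $k=0$.

1) If $\alpha(k)$ is τ-optimal, stop.
2) Choose any $g(k)\in G$ that is τ-violating at $\alpha(k)$.
3) Set $\alpha(k+1)=\alpha(k)+t_kg(k)$, where $t_k$ minimizes $W$ over the feasible part of this line. Increase $k$ by 1 and return to Step 1).

An iteration is *clipped* if $t_k$ is the largest feasible step length, and *unclipped* otherwise. Let $\Delta$ be the difference between $W(\alpha(0))$ and the optimal value, and let $T_k=\sum_{j<k}t_j$. Let $M>0$ satisfy $|Q_{ij}|\le M$ for all $i,j$. When we construct an instance by specifying $\alpha(0)$, we take $b=A\alpha(0)$.

We begin with upper bounds. Part (a) of the first lemma is the descent estimate of [6].

*Lemma 1:* Every execution has the following properties.

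(a) $\sum_kt_k\le2\Delta/\tau$.

(b) An unclipped iteration has $t_k>\tau/(4M)$. There are at most $8M\Delta/\tau^2$ such iterations.

(c) If $j\ge k$, then $\nabla W(\alpha(k))^Tg(j)<-\tau+4M(T_j-T_k)$.

*Proof:* We have $|g^TQg'|\le4M$ for $g,g'\in G$, which gives (c). Along $g(k)$ the objective changes by $-\sigma t+\eta t^2/2$, where $\sigma>\tau$ and $0\le\eta\le4M$. Since $\eta t_k\le\sigma$, the decrease is at least $\tau t_k/2$. This gives (a). An unclipped iteration has $\eta t_k=\sigma$, and (b) follows. ■

For $r\in R$, every variable tied to $r$ is an affine function of $\alpha_r$ on $\alpha(0)+L$. The bounds on these variables together confine $\alpha_r$ to a closed interval $I_r$. A point of $\alpha(0)+L$ is feasible exactly when $\alpha_r\in I_r$ for all $r\in R$. Let $\omega$ be the least positive length of these intervals, or $C$ if none has positive length.

The next lemma turns the ordering argument of [7] into a count.

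*Lemma 2:* If $A$ is of type I, every execution has at most
$$(l^2+1)\left(1+\frac{8M\Delta}{\tau^2}+\frac{4\Delta}{\tau\omega}\right)$$
iterations.

*Proof:* Let $a_r\ne0$ be the coefficient of $x_r$ in its equation, with $a_r=1$ if it occurs in none. Put $\beta_r=a_r\alpha_r$. A vector $x\in L$ is elementary exactly when $x_R$ is elementary in $L_R$. Thus an iteration either changes a single $\beta_r$, or raises one $\beta_i$ and lowers one $\beta_j$ by the same amount. Variables whose interval is a point never move and will be ignored.

Let $\delta=\min\{\tau/(4M),\omega/2\}$. By Lemma 1(a), $\lfloor T_k/\delta\rfloor$ takes at most $1+2\Delta/(\tau\delta)$ values. It is enough to show that $k'-k\le l^2$ whenever $k<k'$ and $T_{k'}-T_k<\delta$.

Iterations $k,\dots,k'-1$ are all clipped by Lemma 1(b). Choose numbers $F_r$ such that
$$\nabla W(\alpha(k))^Tx=\sum_{r\in R}F_ra_rx_r\qquad(x\in L).$$
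Number the indices by a bijection $\rho:R\to\{1,\dots,|R|\}$ in nondecreasing order of $F_r$. If one of these iterations raises $\beta_i$ and lowers $\beta_j$, Lemma 1(c) gives $F_i<F_j$. Hence $\rho(i)<\rho(j)$.

From $\alpha(k)$ to $\alpha(k')$, each $\alpha_r$ travels less than $2\delta\le\omega$. So $\beta_r$ touches at most one end of its interval $a_rI_r$. Give $r$ the weight $\rho(r)$ if it touches the lower end, $l+1-\rho(r)$ if it touches the upper end, and $0$ otherwise. Let $\Phi$ be the total weight of the variables currently not at an end. Then $0\le\Phi\le l^2$.

Each of these iterations brings a variable to an end. If only one variable moves, $\Phi$ decreases by at least 1. Suppose that $\beta_i$ rises and $\beta_j$ falls.

- If $\beta_j$ reaches its lower end, $\Phi$ loses $\rho(j)$. It can gain only if $\beta_i$ leaves its lower end, and then it gains $\rho(i)<\rho(j)$.
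- If $\beta_i$ reaches its upper end, $\Phi$ loses $l+1-\rho(i)$ and gains at most $l+1-\rho(j)$, which is smaller.

Thus $\Phi$ decreases by at least 1 in each iteration, and $k'-k\le l^2$. ■

*Lemma 3:* Let $A$ be rational and regular, with $D$ integer, and let $Q,p,C,\alpha(0)$ be integer. Every execution has at most
$$\frac{4\Delta}{\tau}\,(\det D)\,H^{8M\Delta/\tau^2}$$
iterations, where $H\ge1$ is any upper bound on $(Ds)^TQ(Ds)$ over $s\in\{0,\pm1\}^l$.

*Proof:* Put $z(k)=D^{-1}\alpha(k)$. Then $z(k+1)=z(k)+\theta_ks_k$ with $s_k\in\{0,\pm1\}^l$ and $0<\theta_k\le2t_k$. Suppose that $n_k$ is a multiple of $\det D$ and that $n_kz(k)$ is integer. This holds for $n_0=\det D$.

In a clipped iteration, $\theta_k$ equals $z_i(k)$ or $C/D_{ii}-z_i(k)$ for some $i$. We then set $n_{k+1}=n_k$. In an unclipped iteration,
$$\theta_k=-\frac{(Q\alpha(k)+p)^TDs_k}{(Ds_k)^TQ(Ds_k)},$$
and we set $n_{k+1}=n_k\,(Ds_k)^TQ(Ds_k)$.

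In both cases $n_{k+1}\theta_k$ and $n_{k+1}z(k+1)$ are integer. Hence $t_k\ge1/(2n_{k+1})$. Lemma 1(b) gives $n_{k+1}\le(\det D)H^{8M\Delta/\tau^2}$, and Lemma 1(a) completes the proof. ■

We now turn to lower bounds. The first step is to find one of the two small minors in every system not of type I.

*Lemma 4:* If $A$ is not of type I, then $L$ has a U-minor or a K-minor. In the latter case the scale factors can be taken rational if $A$ is rational.

*Proof:* The functionals $f_r(x)=x_r$, $r\in R$, span the dual space of $L$, and any two of them are independent. Call a subset of $R$ a *circuit* if it indexes a minimal dependent set of functionals. The linear relations among the $f_r$ are the equations of $L_R$. By Fact 1, applied to the space of relations, they are spanned by relations supported on circuits. Since $A$ is not of type I, the circuits are not pairwise disjoint.

Choose distinct intersecting circuits $X_1,X_2$ whose union $X$ is as small as possible. Any circuit in $X$ other than $X_1$ meets $X_1$, because $X_2\setminus X_1$ is independent. By minimality it contains $X_2\setminus X_1$. Thus deleting one element of $X_2\setminus X_1$ from $X$ leaves only the circuit $X_1$. The relations supported in $X$ therefore form a space of dimension two.

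Let the rows of a $2\times|X|$ matrix $P$ be a basis of this space. Then $\{x_X\mid x\in L\}=\ker P$, and $P$ has no zero column. Choose $Z\subseteq R\setminus X$ so that the $f_r$, $r\in Z$, extend a basis of $\operatorname{span}\{f_r\mid r\in X\}$ to a basis of the dual space of $L$. Then $x\mapsto x_X$ maps $\{x\in L\mid x_Z=0\}$ bijectively onto $\ker P$. Setting further coordinates to zero shows that the kernel of every column submatrix of $P$ is a minor of $L$.

Divide the columns of $P$ into classes of parallel vectors. The relations supported on $X_1$ and $X_2$ show that $X\setminus X_1$ and $X\setminus X_2$ are two of the classes. Since $X_1\cap X_2\neq\emptyset$, there are at least three classes. If there are four or more, one column from each of four classes gives a U-minor.

Suppose that there are exactly three classes. The union of any two supports a nonzero relation, so it has at least three elements. Hence at least two classes have two or more columns. Take two columns from each of these and one from the remaining class. After scaling, they are $u,\ v,\ u+v,\ -u,\ -v$ for independent vectors $u,v$. Their kernel is (1). If $A$ is rational, $P$ and the scaling can be taken rational. ■

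*Lemma 5:* Suppose that $L$ has a U-minor and put $d=2$, or a K-minor and put $d=3$. There are an $l\times d$ matrix $E$ with $AE=0$ and indices $j_1,\dots,j_d$ such that
$$(E\xi)_{j_r}=\lambda_r\xi_r,\qquad\lambda_r\ne0,$$
and $Eh$ is elementary for each $h$ in the following list.

- For $d=2$: $h_1=(-1,a)$ and $h_2=(1,-a')$, for some $0<a<a'$.
- For $d=3$: $h_1=(1,0,-1)$, $h_2=(0,1,-1)$, $h_3=(-1,-1,1)$, $h_4=(1,0,0)$ and $h_5=(0,0,-1)$.

If $A$ and the scale factors are rational, $E$ can be taken integer.

*Proof:* Let $J,Z$ define the minor. Suppose that $x\in L$, $x_Z=0$, and $x_J$ is elementary in the minor. If $x'\in L$ is supported within the support of $x$, then $x'_Z=0$ and $x'_J$ is a multiple of $x_J$. By injectivity $x'$ is a multiple of $x$. Thus $x$ is elementary in $L$.

It is therefore enough to find suitable coordinates $\xi$ on the minor and to let $E\xi$ be the corresponding vector of $L$.

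For a K-minor use the coordinates in (1). Each listed vector makes two independent coordinates of (1) vanish, so it is elementary.

In a U-minor the four coordinates vanish on four distinct lines, each spanned by an elementary vector. Choose two lines that bound an open sector meeting neither of the others. Take their coordinates as $\xi_1,\xi_2$, with signs chosen to be positive on the sector. The other two lines then have distinct negative slopes $-a$ and $-a'$.

In the rational case $E$ is rational, and we multiply it by a common denominator. ■

Define $\bar\alpha$ by $\bar\alpha_{j_r}=0$ if $\lambda_r>0$, by $\bar\alpha_{j_r}=C$ if $\lambda_r<0$, and by $\bar\alpha_i=C/2$ at the other indices. Let $\mu=\sum_{i,r}|E_{ir}|$. We describe iterates by their coordinates $\xi$, where $\alpha=\bar\alpha+E\xi$. Such a point lies in $[0,C]^l$ if
$$\xi\ge0,\qquad\|\xi\|_\infty\le C/(2\mu),\tag{2}$$
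and lies outside if some $\xi_r<0$. Consequently, a move within (2) along which $W$ strictly decreases is the exact line search of Step 3) if, at its end, the slope vanishes or a decreasing $\xi_r$ reaches zero.

The next lemma uses the two known mechanisms of nontermination: zigzagging [14], and the Euclidean algorithm, which underlies the flow examples of [12], [13].

*Lemma 6:* Suppose that $L$ has a U-minor or a K-minor. For any $Q$, $C$ and $\tau$, there are $p$ and $\alpha(0)$ admitting an infinite execution. If $\dim L\ge4$, it can be made to converge to a point that is not τ-optimal. If $A$ is rational, the minor is a U-minor, and $C$ is a sufficiently large even integer, then $p$ and $\alpha(0)$ can be taken integer.

*Proof:* The vectors $Eh_1,\dots,Eh_d$ are independent. If $\dim L>d$, Fact 1 gives a $g_0\in G$ vanishing at $j_1,\dots,j_d$. This vector lies outside the range of $E$.

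There is an integer vector having negative inner product with each of these $d$ or $d+1$ independent vectors. Let $p$ be a large integer multiple of it. Then the normalized slope of $W$ along each of them is below $-\tau$ throughout $[0,C]^l$. Each is therefore τ-violating whenever it is feasible, and the resulting iteration is clipped.

For $d=2$, start from $(s,0)$ with $s>0$ and repeat
$$(s,0)\xrightarrow{h_1}(0,as)\xrightarrow{h_2}(as/a',0).$$
Condition (2) holds throughout if $2\mu s\max\{1,a\}\le C$ initially. In the integer case we start with $s=1$.

For $d=3$, start from $(u,v,0)$, where $u,v>0$ are small and $u/v$ is irrational. Repeat
$$\begin{aligned}
(u,v,0)&\xrightarrow{h_3}(u-v,0,v)\xrightarrow{h_2}(u-v,v,0)&&\text{if }u>v,\\
(u,v,0)&\xrightarrow{h_3}(0,v-u,u)\xrightarrow{h_1}(u,v-u,0)&&\text{if }u<v.
\end{aligned}\tag{3}$$
The ratio remains irrational, so the process never ends. The subtracted amounts $\min\{u,v\}$ have a finite sum. Both $u$ and $v$ are nonincreasing, and each is the smaller one infinitely often. Hence both tend to zero.

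In either case the iterates converge to $\bar\alpha$. The direction $g_0$, when it exists, is feasible and τ-violating there. ■

For a regular matrix, Lemma 3 excludes infinite executions on integer data. However, unclipped iterations can create an exponentially small distance to a bound, and clipped iterations can then pass it back and forth.

*Lemma 7:* Let $A$ be rational and of type II, and let $\tau>0$. There is an integer diagonal $Q$ with the following property. For every $n\ge1$ there are integer $p,C,\alpha(0)$, with $C=O(n)$ and $\Delta=O(n)$, admitting an execution of more than $2^n$ iterations.

*Proof:* By Fact 2 and Lemma 4, Lemma 5 applies with $d=3$ and integer $E$. Put $C=2\mu(2n+1)$ and
$$V(\xi)=\tfrac12(\xi_1-2)^2+\tfrac12\xi_3^2+4\xi_2 .$$
Up to an additive constant, let $W(\alpha)=\kappa V(\xi)$, where $\xi_r=(\alpha_{j_r}-\bar\alpha_{j_r})/\lambda_r$. Here $\kappa>\mu\tau/4$ is a fixed multiple of $(\lambda_1\lambda_2\lambda_3)^2$. Then $Q$ and $p$ are integer, and $Q$ is diagonal, positive semi-definite and independent of $n$.

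The slopes of $V$ along $h_1,h_3,h_4,h_5$ are, respectively,
$$\xi_1-\xi_3-2,\qquad\xi_3-\xi_1-2,\qquad\xi_1-2,\qquad-\xi_3 .$$
Since $\|Eh_i\|_1\le\mu$, each of these directions is τ-violating whenever it is feasible and its slope is at most $-2$.

Start from $\xi=(0,2n+1,1)$. Since $V\ge0$ on the feasible region, $\Delta\le\kappa(8n+7)$. For $0<\varepsilon\le1$ consider the following moves, in which only $(\xi_1,\xi_3)$ is displayed:
$$(0,\varepsilon)\xrightarrow{h_4}(2,\varepsilon)\xrightarrow{h_3}\left(\tfrac\varepsilon2,2+\tfrac\varepsilon2\right)\xrightarrow{h_5}\left(\tfrac\varepsilon2,0\right)\xrightarrow{h_3}\left(0,\tfrac\varepsilon2\right).$$
All initial slopes are at most $-2$. The first three moves end with slope zero, and the fourth ends at a bound with negative slope. They are therefore iterations of Algorithm 1. Together they decrease $\xi_2$ by 2. After $n$ repetitions, $\xi=(0,1,2^{-n})$.

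Now put $\varepsilon=2^{-n}$ and repeat
$$(0,\varepsilon)\xrightarrow{h_1}(\varepsilon,0)\xrightarrow{h_3}(0,\varepsilon).$$
Both moves start with slope $-2-\varepsilon$ and end at a bound with slope $\varepsilon-2$. Each repetition decreases $\xi_2$ by $\varepsilon$, so $2^n$ repetitions are possible. Condition (2) holds throughout. ■

We can now prove the classification.

**Theorem 1:** For a real matrix $A$, the following statements are equivalent.

(a) Every execution of SMO algorithm stops, for every instance of Problem 1 with matrix $A$, every feasible $\alpha(0)$ and every $\tau>0$.

(b) $A$ is of type I.

(c) $\ker A$ has neither a U-minor nor a K-minor.

The equivalence remains true if $Q$, $C$ and $\tau$ in (a) are fixed arbitrarily.

*Proof:* Lemma 2 gives (b)⇒(a). Lemma 6 gives (a)⇒(c), for any fixed $Q,C,\tau$. Lemma 4 gives (c)⇒(b). ■

In particular, matrices of type I are regular by Fact 2. Thus type III consists exactly of the nonregular matrices.

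**Theorem 2:** Let $A$ be rational. For an integer positive semi-definite $Q$ and $\tau>0$, let $N(\Gamma)$ be the supremum of the number of iterations over all executions with integer $p,C,\alpha(0)$ and $\Delta\le\Gamma$. The following hold as $\Gamma\to\infty$, with constants depending only on $A,Q,\tau$.

(a) If $A$ is of type I, then $N(\Gamma)=O(\Gamma)$ for all $Q,\tau$.

(b) If $A$ is of type II, then $N(\Gamma)\le2^{O(\Gamma)}$ for all $Q,\tau$. For every $\tau$ there is a $Q$ with $N(\Gamma)\ge2^{\Omega(\Gamma)}$.

(c) If $A$ is of type III, then for all $Q,\tau$ we have $N(\Gamma)=\infty$ when $\Gamma$ is large.

Moreover, SMO algorithm always stops on rational data with matrix $A$ if and only if $A$ is regular.

*Proof:* For integer $C$ and $\alpha(0)$, the endpoints of the intervals $I_r$ have a common denominator depending only on $A$. Hence $\omega$ is bounded below by a positive constant, and Lemma 2 gives (a). Lemmas 3 and 7 give (b). Fact 2 and Lemma 6 give (c).

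Rational $Q,p,C,\alpha(0)$ become integer when the variables and the objective are multiplied by suitable positive integers. With $\tau$ scaled accordingly, the executions are unchanged. The last statement thus follows from Lemma 3 and (c). ■

*Remark 2:* Unequal upper bounds can be made equal by scaling the columns of $A$, which preserves its type. For $Q=0$ and small $\tau$, Algorithm 1 is the circuit augmentation method of linear programming [15]. Theorem 1 therefore also determines when that method is finite under every selection rule. For example, cycle canceling for minimum-cost flows on a given graph always stops, for all real costs, capacities and demands, exactly when the graph has no $K_4/e$ minor.

## IV. APPLICATION TO SVM DUAL PROBLEMS

A matrix with at most one nonzero entry in each column is of type I. This covers the standard SVM and support vector regression. It also covers the equations $y^T\alpha=0$ and $\sum_i\alpha_i=\text{const}$ of ν-SVM, after taking their sum and difference. A semiparametric SVM [4] with basis functions $1$ and $\psi$ has columns $y_i(1,\psi(x_i))^T$. It is of type III as soon as $\psi$ takes four distinct values on the samples.

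Consider next the multi-class SVM of Weston and Watkins [3], with bias terms and margin 1. It has one variable $\alpha_{i,c}\in[0,C]$ for each sample $i$ and each class $c\ne y_i$. For inputs $x_i\in\mathbb R$ and the linear kernel, the objective and the equality constraints are
$$W=\frac12\Big\|\sum_{i,c}\alpha_{i,c}\,x_i(e_{y_i}-e_c)\Big\|^2-\sum_{i,c}\alpha_{i,c},\qquad\sum_{i,c}\alpha_{i,c}(e_{y_i}-e_c)=0.\tag{4}$$
Regard $\alpha_{i,c}$ as an arc from class $y_i$ to class $c$. Then $A$ is an incidence matrix, hence totally unimodular, and its elementary vectors are the multiples of signed cycles. With three or more nonempty classes, the graph contains a triangle with two doubled sides. So $A$ is of type II.

Lemmas 6 and 7 chose $p$ and $\alpha(0)$ freely. For (4) this freedom is not needed.

**Theorem 3:** Apply SMO algorithm to (4) with three classes, $\alpha(0)=0$ and $0<\tau<1/3$.

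(a) Let the classes have the inputs $\{0\}$, $\{0,1\}$ and $\{0,1\}$. For every integer $C\ge2$, all executions stop, but some execution has more than $2\cdot4^{C-1}$ iterations.

(b) Let the classes have the inputs $\{0\}$, $\{0,\sqrt2\}$ and $\{1/10,1\}$. For every $C\ge150$, some execution is infinite and converges to a point that is not τ-optimal.

*Proof:* Cycles have length at most three, so a feasible cycle with slope at most $-1/2$ is τ-violating. Let $z_{cd}$ be the arc from $c$ to $d$ belonging to the sample with input 0 in class $c$. Variables that are not moved below remain zero.

(a) Termination follows from Lemma 3. Let $u$ and $v$ be the arcs $2\to1$ and $3\to1$ of the samples with input 1. Then
$$W=u^2+uv+v^2-u-v-\sum z_{cd}.$$
We use the cycles in Table II.

**TABLE II.** Cycles used for Theorem 3(a).

| Cycle | Increases | Decreases | Slope |
|---|---|---|---|
| $g_0$ | $v,\ z_{13}$ | none | $u+2v-2$ |
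| $g_1$ | $u,\ z_{12}$ | none | $2u+v-2$ |
| $g_2$ | $v,\ z_{23}$ | $u$ | $v-u-1$ |
| $g_3$ | $z_{31}$ | $v$ | $-u-2v$ |
| $g_4$ | $u,\ z_{32}$ | $v$ | $u-v-1$ |

An iteration along $g_0$ gives $(u,v)=(0,1)$. For $0<\varepsilon\le1$, the table gives the iterations
$$(0,\varepsilon)\xrightarrow{g_1}\left(1-\tfrac\varepsilon2,\varepsilon\right)\xrightarrow{g_2}\left(\tfrac\varepsilon4,1+\tfrac\varepsilon4\right)\xrightarrow{g_3}\left(\tfrac\varepsilon4,0\right)\xrightarrow{g_2}\left(0,\tfrac\varepsilon4\right).$$
All initial slopes are at most $-1/2$. The first two moves end with slope zero, and the last two are clipped.

Repeat this sequence $n=C-1$ times. Then $(u,v)=(0,4^{-n})$, $z_{12}<n$, $z_{23}<n$ and $z_{31}<n+1/3$. Next alternate $g_4$ and $g_2$. Each pair of these clipped iterations restores $(u,v)$ and adds $4^{-n}$ to $z_{32}$ and $z_{23}$. So $4^n$ pairs can be performed, and no upper bound is reached at any stage.

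(b) Let $u$ be the arc $2\to1$ of input $\sqrt2$. Let $v$ and $r$ be the arcs $3\to2$ and $3\to1$ of input 1, and let $s$ be the arc $3\to1$ of input $1/10$. The equality constraints are satisfied by $z_{12}=u+r+s$ and $z_{23}=v+r+s$. With
$$X=\sqrt2\,u+r+s/10,\qquad Y=v+r+s/10,$$
we have
$$W=X^2-XY+Y^2-2u-2v-3r-3s.$$

Increase $u$, then $v$, then $s$. These are moves along cycles, with initial slopes at most $-2$. They give $u=1/2$, $v=1+\sqrt2/4$ and $X+Y=30$, so that $139<s<140$.

Now keep $s$ fixed and apply (3) to $(u,v,r)$. The directions $h_1,h_2,h_3$ are cycles of length three, and $u/v$ is irrational. The sums $u+r$ and $v+r$ never increase. Hence all variables stay below 150, $z_{12}$ and $z_{23}$ stay positive, and both $P=2X-Y$ and $P'=2Y-X$ stay in $[12,17]$. The slopes along $h_1,h_2,h_3$ are
$$(\sqrt2-1)P-P'+1,\qquad1-P,\qquad1-(\sqrt2-1)P,$$
and all are below $-3$. So (3) is an infinite execution. At its limit, the cycle that increases $z_{12}$ and $z_{21}$ is feasible and has slope $-2$. ■

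For $C=100$, the execution in (a) has more than $10^{59}$ iterations on five samples.

## V. TERMINATION UNDER SELECTION RULES

By Theorem 1, the selection must be restricted when $A$ is not of type I. A natural choice is the second-order score $(\nabla W^Tg)^2/(g^TQg)$ of Fan, Chen and Lin [18]. Maximizing it over all τ-violating directions is not sufficient.

*Example 1:* Let $l=6$, $C=20$ and $\tau=1$. Take three equations whose solutions are
$$\alpha_1=z+u,\qquad\alpha_2=z-u,\qquad\alpha_3,\dots,\alpha_6=10+4z\pm2u\pm v,$$
with all four choices of signs. Let $W=\frac12(u^2+v^2+z^2)+4v+100z$ on this set. In the coordinates $(u,v,z)$, the elementary vectors are the nonzero multiples of
$$(\pm2,0,-1),\ (\pm1,\pm2,-1),\ (\pm1,\pm6,-1),\ (0,\pm4,-1),\ (1,\pm2,0),\ (0,1,0).$$

At $(-z,0,z)$ with $0<z\le1$, only the bound $\alpha_1\ge0$ is active. The direction $(2,0,-1)$ is τ-violating, with score $(100+3z)^2/5$. The directions $(1,\pm2,-1)$ have scores at most $(108+2z)^2/6$, which is smaller. All other feasible descent directions have scores below 500.

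The rule therefore selects $(2,0,-1)$, and the iteration is clipped at $(z/3,0,z/3)$. By the symmetry $u\mapsto-u$, this repeats forever. The limit is the origin, where $(0,-1,0)$ is feasible with normalized slope $-2$. So the limit is not τ-optimal.

A safe rule is already present in Platt's original method [1], which alternates a pass over all samples with optimization over the variables not at a bound. Call $g\in G$ *internal* at $\alpha$ if its support lies in $S(\alpha)=\{i\mid0<\alpha_i<C\}$. Call $\alpha$ *settled* if no internal direction is τ-violating.

*Algorithm 2 (two-loop SMO algorithm):* Fix an integer $s\ge1$. Execute Algorithm 1 in rounds of the following form until it stops.

1) Perform between 1 and $s$ iterations with arbitrary τ-violating directions.
2) Perform iterations with arbitrary internal τ-violating directions until the point is settled.

The classical argument for active-set methods says that an exactly optimized face is never visited again. Here a face is optimized only up to the tolerance $\tau$, so we need a local substitute.

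*Lemma 8:* There is a $\gamma>0$, depending only on $A$, such that every execution of Algorithm 1 has at most $3^l\left(1+8M\Delta/(\gamma\tau^2)\right)$ settled iterates.

*Proof:* For $G_1,G_2\subseteq G$, consider the following system in the unknown $c\in\mathbb R^l$:
$$c^Tg\le-1\quad(g\in G_1),\qquad c^Tg\ge-1\quad(g\in G_2).\tag{5}$$
By Farkas' lemma, an infeasible system remains infeasible under a small change of its right-hand side. There are finitely many systems (5). Hence there is a $\gamma>0$ such that (5) is feasible whenever it becomes feasible on replacing $-1$ by $-1+\gamma$ for $g\in G_1$.

Put $\delta=\gamma\tau/(4M)$. The *pattern* of a point records which variables equal $0$, which equal $C$, and which lie between. There are $3^l$ patterns, and $\lfloor T_k/\delta\rfloor$ takes at most $1+8M\Delta/(\gamma\tau^2)$ values. It suffices to exclude settled iterates $\alpha(k)$ and $\alpha(k')$ with the same pattern, $k<k'$ and $T_{k'}-T_k<\delta$.

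Suppose that they exist. Let $G_1=\{g(k),\dots,g(k'-1)\}$, and let $G_2$ be the set of directions internal at $\alpha(k)$. By Lemma 1(c) and settledness, $\nabla W(\alpha(k))/\tau$ solves the relaxed system. So (5) has a solution $c$.

The vector $x=\alpha(k')-\alpha(k)$ is supported in $S(\alpha(k))$, so Fact 1 decomposes it into members of $G_2$. Therefore
$$-\tfrac12\|x\|_1\le c^Tx\le-\sum_{j=k}^{k'-1}t_j .\tag{6}$$
On the other hand, $g(k)$ is not internal, because $\alpha(k)$ is settled. It thus has a nonzero entry at an index where $x$ is zero. The triangle inequality for $x=\sum_{j=k}^{k'-1}t_jg(j)$ is then strict, which gives $\|x\|_1<2\sum_{j=k}^{k'-1}t_j$. This contradicts (6). ■

**Theorem 4:** For every real matrix $A$, every execution of Algorithm 2 stops within
$$\frac{8M\Delta}{\tau^2}+(l+s)\,3^l\left(1+\frac{8M\Delta}{\gamma\tau^2}\right)$$
iterations, where $\gamma>0$ depends only on $A$.

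*Proof:* During Step 2), the set $S(\alpha)$ never grows, and each clipped iteration makes it smaller. A round therefore has at most $l+s$ clipped iterations. The unclipped iterations of the whole execution are bounded by Lemma 1(b). Thus every round is finite and ends at a settled iterate. This includes a round in which the algorithm stops, since a τ-optimal point is settled. Lemma 8 bounds the number of rounds. ■

## VI. CONCLUSION

We have determined the linear constraints under which SMO algorithm stops for every choice of violating working sets. Up to constant and proportional variables, they are exactly the disjoint unions of single equations. For integer data, every other system admits exponentially long or infinite executions, according to whether it is regular. Platt's two-loop heuristic gives a bound linear in the initial error for every fixed system. The constant in that bound is at least exponential in the number of variables, and finding its true order for multi-class SVMs remains open.

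## REFERENCES

[1] J. C. Platt, "Sequential minimal optimization: A fast algorithm for training support vector machines," Microsoft Research, Tech. Rep. MSR-TR-98-14, 1998.

[2] S. S. Keerthi, S. K. Shevade, C. Bhattacharyya, and K. R. K. Murthy, "Improvements to Platt's SMO algorithm for SVM classifier design," *Neural Computation*, vol. 13, pp. 637–649, 2001.

[3] J. Weston and C. Watkins, "Support vector machines for multi-class pattern recognition," in *Proc. ESANN*, 1999.

[4] A. J. Smola, T. Frieß, and B. Schölkopf, "Semiparametric support vector and linear programming machines," in *Advances in Neural Information Processing Systems 11*, 1999.

[5] D. Pechyony, R. Izmailov, A. Vashist, and V. Vapnik, "SMO-style algorithms for learning using privileged information," in *Proc. DMIN*, 2010.

[6] S. S. Keerthi and E. G. Gilbert, "Convergence of a generalized SMO algorithm for SVM classifier design," *Machine Learning*, vol. 46, pp. 351–360, 2002.

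[7] N. Takahashi and T. Nishi, "Rigorous proof of termination of SMO algorithm for support vector machines," *IEEE Transactions on Neural Networks*, vol. 16, pp. 774–776, 2005.

[8] N. List and H. U. Simon, "General polynomial time decomposition algorithms," *Journal of Machine Learning Research*, vol. 8, pp. 303–321, 2007.

[9] P. Tseng and S. Yun, "Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization," *Journal of Optimization Theory and Applications*, vol. 140, pp. 513–535, 2009.

[10] N. Takahashi and T. Nishi, "Global convergence of decomposition learning methods for support vector machines," *IEEE Transactions on Neural Networks*, vol. 17, pp. 1362–1369, 2006.

[11] A. Bordes, S. Ertekin, J. Weston, and L. Bottou, "Fast kernel classifiers with online and active learning," *Journal of Machine Learning Research*, vol. 6, pp. 1579–1619, 2005.

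[12] U. Zwick, "The smallest networks on which the Ford–Fulkerson maximum flow procedure may fail to terminate," *Theoretical Computer Science*, vol. 148, pp. 165–170, 1995.

[13] S. Backman and T. Huynh, "Transfinite Ford–Fulkerson on a finite network," arXiv:1504.04363, 2015.

[14] R. Hemmecke, "On the positive sum property and the computation of Graver test sets," *Mathematical Programming*, vol. 96, pp. 247–269, 2003.

[15] J. A. De Loera, R. Hemmecke, and J. Lee, "On augmentation algorithms for linear and integer-linear programming: From Edmonds–Karp to Bland and beyond," *SIAM Journal on Optimization*, vol. 25, pp. 2494–2511, 2015.

[16] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*. Chapel Hill, NC: University of North Carolina Press, 1969, pp. 104–127.

[17] J. Oxley, *Matroid Theory*, 2nd ed. Oxford: Oxford University Press, 2011.

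[18] R.-E. Fan, P.-H. Chen, and C.-J. Lin, "Working set selection using second order information for training support vector machines," *Journal of Machine Learning Research*, vol. 6, pp. 1889–1918, 2005.
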